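\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\def\scr{\mathcal}
\def\Power{\mathcal P}
\def\Br{\operatorname{Br}}
\def\e{\varepsilon}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{Truth-Directed Scoring Rules and the Margin of Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\sloppy
\begin{abstract}
We find by how much a probability can be guaranteed to dominate every credence at uniform distance at least $\delta$ from the
probabilities on $n$ points. For proper truth-directed scoring rules with scores in $[0,1]$, the best margin is asymptotic to
$-\ln(1-2\delta)/\ln(n/\delta)$ as $n/\delta\to\infty$ with $\delta\le\delta_0<1/2$, while for additive ones it is only of order
$\delta^2 2^{-n}$.
\end{abstract}

\maketitle
Fix a set $\Omega$ of $n\ge 2$ worlds. A credence is a function from $\Power\Omega$ to $[0,1]$. Write $\scr C$ for the set of
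credences, $\scr P$ for the set of probabilities, and $v_\omega$ for the probability concentrated at $\omega$, so that $v_\omega(A)$
is the truth value of $A$ at $\omega$. A scoring rule $s$ assigns to each credence $c$ and world $\omega$ an inaccuracy
$s(c)(\omega)\ge 0$. Our rules will be bounded unless we say otherwise. With $E_q$ denoting expectation under $q\in\scr P$, put
$$
    D_s(q,c) = E_q s(c) - E_q s(q).
$$
The rule is proper if $D_s(q,c)\ge 0$ for all $q\in\scr P$ and $c\in\scr C$, and strictly proper if in addition equality requires $c=q$.
It is additive if $s(c)(\omega)=\sum_{A\subseteq\Omega} s_A(c(A),v_\omega(A))$ for some real-valued functions $s_A$.

Write $c\preceq_\omega c'$ if $|c(A)-v_\omega(A)|\le |c'(A)-v_\omega(A)|$ for every event $A$. The rule is truth-directed if
$c\preceq_\omega c'$ implies $s(c)(\omega)\le s(c')(\omega)$, and strictly truth-directed if the inequality is strict when also
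$c\ne c'$ (see Joyce 2009). Call a rule well-behaved if it is continuous on $\scr C$, strictly proper and strictly truth-directed.
An example is the Brier rule
$$
    \Br(c)(\omega) = 2^{-n}\sum_{A\subseteq\Omega} (c(A)-v_\omega(A))^2 .
$$
Adding a positive multiple of $\Br$ to any continuous, proper and truth-directed rule gives a well-behaved one.

Define the incoherence of $c$, and the sure gain available from exchanging $c$ for a probability, by
$$
    d(c) = \min_{p\in\scr P}\max_{A\subseteq\Omega} |c(A)-p(A)|, \qquad
    G_s(c) = \sup_{p\in\scr P}\min_{\omega\in\Omega} \bigl(s(c)(\omega)-s(p)(\omega)\bigr).
$$
By the minimax theorem, $d(c)$ is also the largest sure loss that bets of total absolute stake one can inflict on someone whose
prices are $c$ (cf.\ De Bona and Finger 2015). The margin of $s$ at $\delta$ is
$$
    m_s(\delta) = \inf\{ G_s(c) : d(c)\ge\delta \}.
$$

The domination theorem of Pruss (2021) says that for a strictly proper rule continuous on the probabilities, $G_s(c)>0$ whenever
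$d(c)>0$. We ask how far ``greater than zero'' can be improved. Two restrictions are needed for the question to have content. The
range of scores must be fixed, as margins scale with the rule. And the rule must not be free to levy a fine for incoherence as such:
$s(c)=(1-\e)\min(1,d(c)/\delta)+\e\Br(c)$ is continuous and strictly proper, with scores in $[0,1]$ and margin close to $1$. So we
require truth-directedness, which says that moving credences closer to the truth never makes them less accurate.

\begin{thm}\label{th:margin}
Let $0<\delta<1/2$, $\lambda=-\ln(1-2\delta)$ and $L=\ln(n/\delta)$.
\begin{enumerate}
\item[(a)] Every proper truth-directed rule $s$ with scores in $[0,1]$ satisfies
$$
    m_s(\delta) \le \frac{\lambda}{L-2\ln L-\lambda-4},
$$
provided that the denominator is positive.
\item[(b)] There is a well-behaved rule $s$ with scores in $[0,1]$, depending on $\delta$, such that
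$$
    m_s(\delta) \ge \frac{\lambda(1-1/L)}{L+\ln L+\lambda+2}.
$$
\item[(c)] If $2\delta n>1$, every truth-directed rule $s$ with scores in $[0,1]$, proper or not, satisfies
$m_s(\delta)\le\lambda/\ln(2\delta n)$.
\end{enumerate}
\end{thm}

Let $M(n,\delta)$ be the supremum of $m_s(\delta)$ over the proper truth-directed rules with scores in $[0,1]$.

\begin{cor}\label{cor:margin}
Fix $\delta_0<1/2$. As $n/\delta\to\infty$ with $0<\delta\le\delta_0$,
$$
    M(n,\delta) = (1+o(1))\,\frac{-\ln(1-2\delta)}{\ln(n/\delta)}.
$$
The same holds if the supremum is restricted to well-behaved rules.
\end{cor}

So for such rules no margin independent of $n$ is possible at any level of incoherence below $1/2$, but the margin need only decay
logarithmically. To do this well one has to use the non-additive rules that Pruss's theorem admits.

\begin{thm}\label{th:additive}
Let $0<\delta\le 1/2$. Every additive proper rule $s$ with scores in $[0,1]$ satisfies $m_s(\delta)\le 32\,\delta^2 2^{-n}$, while
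$m_{\Br}(\delta)\ge\delta^2 2^{-n}$.
\end{thm}

We can also say what a single rule can do for all small $\delta$ at once. Given any function $g:(0,1/4]\to[0,\infty)$, let
$$
    g^*(x) = \sup_{0<\delta\le x}\frac{g(\delta)}{\delta}, \qquad
    I_n(g) = g^*(1/4)\ln n + \int_0^{1/4} g^*(x)\,\frac{dx}{x}.
$$

\begin{thm}\label{th:scales}
Suppose $g$ is not identically zero.
\begin{enumerate}
\item[(a)] If a proper truth-directed rule $s$ with scores in $[0,R]$ has $m_s\ge g$ on $(0,1/4]$, then $R\ge I_n(g)/20$.
\item[(b)] If $I_n(g)<\infty$, some well-behaved rule $s$ with scores in $[0,7I_n(g)]$ has $m_s\ge g$ on $(0,1/4]$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:scales}
Fix $\Omega$ and $\alpha\ge 0$. There is a bounded proper truth-directed rule $s$ with
$m_s(\delta)\ge\delta/\ln^\alpha(1/\delta)$ for all $\delta\in(0,1/4]$ if and only if $\alpha>1$.
\end{cor}

In particular, no such rule makes the sure gain in accuracy at least a fixed positive multiple of the sure loss at betting, though
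one can come within a power of a logarithm of this.

Domination for additive continuous strictly proper rules is due to Predd, et al.\ (2009). The non-additive version was announced by
Pettigrew (2022) and proved by Pruss (2021) and Nielsen (2022), and Pruss (2024) then found the exact condition that can replace
continuity. These theorems concern the sign of the gain. De Bona and Staffel (2017) connect degrees of incoherence with guaranteed
improvements in accuracy for suitably matched measures of the two. Bao and Takatsu (2025) show, for a broad class of proper rules,
that a lower bound on $D_s(q,p)$ for two probabilities can be at best quadratic in the distance between them, which is akin to the
factor $\delta^2$ in Theorem~\ref{th:additive}. We know of no earlier work that optimizes the margin over truth-directed rules.
Three devices below are borrowed. Lemma~\ref{lem:dual} is the familiar projection argument (cf.\ Gr\"unwald and Dawid 2004 and Predd,
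et al.\ 2009). Repeatedly shrinking the set of live worlds is modeled on the mistake bounds of Littlestone (1988). And putting a floor
under probabilities to keep logarithms bounded is standard in online learning (e.g., Herbster and Warmuth 2001).

\begin{proof}[Proof of Corollaries~\ref{cor:margin} and~\ref{cor:scales}]
If $\delta\le\delta_0$, then $\lambda$ is bounded, so as $L\to\infty$ the bounds in (a) and (b) of Theorem~\ref{th:margin} are both
$(\lambda/L)(1+O((\ln L)/L))$. For $g(\delta)=\delta/\ln^\alpha(1/\delta)$ we have $g^*(x)=\ln^{-\alpha}(1/x)$, so $I_n(g)$ is finite
exactly when $\alpha>1$, and Theorem~\ref{th:scales} applies.
\end{proof}

The rules in our examples come from extracting a measure of mass at most one from each credence, in a way that respects
truth-directedness. Say that a non-negative measure $\mu$ on $\Omega\backslash\{\omega\}$ covers $c$ at $\omega$ if
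$$
    \mu(B) \ge \max\{ c(B),\, 1-c(B^c) \}
$$
for every non-empty $B\subseteq\Omega\backslash\{\omega\}$, where $B^c=\Omega\backslash B$. Let $\rho_\omega(c)$ be the least total mass
of such a measure; the minimum exists by compactness. Put
$$
    e(c) = \max\{ c(\varnothing),\, 1-c(\Omega) \}, \qquad a_\omega(c) = \max\{ 0,\, 1-\rho_\omega(c)-2e(c) \}.
$$
Given $0<\beta\le 1$, write $\overline x=\max(x,\beta/n)$ and define the rule
$$
    s_\beta(c)(\omega) = \overline{a_\omega(c)} - 1 - \ln \overline{a_\omega(c)}
    + \max\Bigl\{ 1-a_\omega(c),\ \min\Bigl(2,\sum_{j\in\Omega\backslash\{\omega\}}\overline{c(\{j\})}\Bigr) \Bigr\}.
$$

\begin{lem}\label{lem:dual}
If $s$ is proper, then $G_s(c)\le\inf_{q\in\scr P} D_s(q,c)$, with equality if $s$ is also continuous.
\end{lem}

\begin{lem}\label{lem:mass}
Each $a_\omega$ is continuous, $a_\omega(p)=p(\{\omega\})$ for $p\in\scr P$, and $c\preceq_\omega c'$ implies
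$a_\omega(c)\ge a_\omega(c')$. Moreover, every credence $c$ satisfies $a_\omega(c)\le c(\{\omega\})$ and
\begin{equation}\label{eq:mass}
    \sum_{\omega\in\Omega} a_\omega(c) \le \max\{ 0,\, 1-2d(c) \}.
\end{equation}
\end{lem}

\begin{lem}\label{lem:rule}
The rule $s_\beta$ is continuous, proper and truth-directed, with scores in $[0,\ln(n/\beta)+2]$. If $\beta\le 2\delta\le 1$, then
$$
    m_{s_\beta}(\delta)\ge-\ln(1-2\delta+\beta).
$$
\end{lem}

To see the idea, note that by Lemma~\ref{lem:mass} the unbounded rule $-\ln a_\omega(c)$ is a truth-directed extension of the
logarithmic score to all credences. If the $a_\omega(c)$ are not all zero, normalizing them gives a probability that lowers every
finite score by at least $-\ln(1-2d(c))$. The rule $s_\beta$ is a bounded version of this one.

The upper bounds on margins use only very simple credences. From now on let $\eta=2\delta$. If $c$ differs from a probability at just
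one event $A$, and there by at least $\eta$, then $|c(A)+c(A^c)-1|\ge\eta$, and hence $d(c)\ge\delta$. Call such a $c$ a test credence.

\begin{lem}\label{lem:edge}
Suppose $s$ is proper and truth-directed and $0<\eta\le 1$. For distinct worlds $u$ and $w$, let $f(x)=s(xv_u+(1-x)v_w)(u)$. Then $f$
is non-increasing on $[0,1]$, and
$$
    f(x-\eta)-f(x)\ge m_s(\delta)/x \qquad (\eta\le x\le 1).
$$
\end{lem}

\begin{lem}\label{lem:chain}
Suppose $s$ is proper and truth-directed with scores in $[0,R]$. Let $0<\eta<t\le 1$, $r=\eta/t$ and $0\le\gamma\le m_s(\delta)$. Then
$$
    R \ge \frac{\gamma}{t}\left(\frac{\ln(rn)}{-\ln(1-r)}-1\right) + \frac{\gamma}{\eta}\max\left\{0,\,\ln\frac{1}{t+\eta}\right\}.
$$
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
For any probabilities $p$ and $q$, propriety gives
$$
    \min_\omega\bigl(s(c)(\omega)-s(p)(\omega)\bigr) \le E_q s(c)-E_q s(p) \le D_s(q,c).
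$$
If $s$ is continuous, let $q$ minimize $D_s(\cdot,c)$. Fix $\omega$ and put $q_t=(1-t)q+tv_\omega$ for $0<t<1$. Since
$E_q s(q_t)\ge E_q s(q)$,
$$
    D_s(q,c) \le D_s(q_t,c) \le (1-t)D_s(q,c) + t\bigl(s(c)(\omega)-s(q_t)(\omega)\bigr).
$$
So $s(c)(\omega)-s(q_t)(\omega)\ge D_s(q,c)$. Letting $t\to 0$ shows that $q$ gains at least $D_s(q,c)$ at every $\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
If $c$ and $c'$ differ by at most $\e$ on each event, then adding mass $\e$ at each point of $\Omega\backslash\{\omega\}$ turns a
cover of either into a cover of the other. This gives continuity. A probability $p$ has $e(p)=0$, and its least cover at $\omega$ is
its restriction to $\Omega\backslash\{\omega\}$, so $a_\omega(p)=p(\{\omega\})$. If $c\preceq_\omega c'$, then $e(c)\le e(c')$ and
every cover of $c'$ at $\omega$ covers $c$, so $a_\omega(c)\ge a_\omega(c')$. Taking $B=\Omega\backslash\{\omega\}$ shows that
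$\rho_\omega(c)\ge 1-c(\{\omega\})$, whence $a_\omega(c)\le c(\{\omega\})$.

For \eqref{eq:mass}, suppose first that $e(c)=0$. Let $a$ be the measure with mass $a_\omega(c)$ at each $\omega$, and let
$W=\{\omega : a_\omega(c)>0\}$. We may assume that $W$ is non-empty. For $\omega\in W$, add $a_\omega(c)v_\omega$ to a cover of least
mass at $\omega$. The result is a probability $p_\omega$ such that
\begin{equation}\label{eq:sides}
    c(A)\ge p_\omega(A) \text{ if } \omega\in A, \qquad c(A)\le p_\omega(A) \text{ if } \omega\notin A.
\end{equation}
For $j\ne\omega$ we have $p_\omega(\{j\})\ge c(\{j\})\ge a_j(c)$. Hence $p_\omega\ge a$ as measures, and $h=1-a(\Omega)$ is
non-negative.

If an event $A$ contains some $\omega\in W$, then $c(A)\ge p_\omega(A)\ge a(A)$, and if it does not, then $c(A)\ge 0=a(A)$. Likewise,
if $A^c$ contains some $\omega\in W$, then $1-c(A)\ge p_\omega(A^c)\ge a(A^c)$, and otherwise $1-c(A)\ge 0=a(A^c)$. So for all $A$,
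\begin{equation}\label{eq:band}
    a(A)\le c(A)\le a(A)+h.
\end{equation}
Now fix one $\omega\in W$ and let $p'$ be the probability $a+hv_\omega$. By \eqref{eq:sides} and \eqref{eq:band}, we have
$p_\omega(A)\le c(A)\le p'(A)$ when $\omega\in A$, and $p'(A)\le c(A)\le p_\omega(A)$ when $\omega\notin A$. Both $p_\omega(A)$ and
$p'(A)$ lie in $[a(A),a(A)+h]$. Therefore $c$ is within $h/2$ of the probability $(p_\omega+p')/2$ on every event, and $2d(c)\le h$,
as required.

For general $c$, let $c^\circ$ agree with $c$ except that $c^\circ(\varnothing)=0$ and $c^\circ(\Omega)=1$. Then
$d(c)\le d(c^\circ)+e(c)$ and $a_\omega(c)=\max\{0,a_\omega(c^\circ)-2e(c)\}$. So unless all the $a_\omega(c)$ vanish,
\[
    \sum_\omega a_\omega(c) \le \sum_\omega a_\omega(c^\circ)-2e(c) \le 1-2d(c^\circ)-2e(c) \le 1-2d(c). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
On $[\beta/n,1]$ the function $x-1-\ln x$ is decreasing, with values in $[0,\ln(n/\beta)]$. Thus $s_\beta(c)(\omega)$ lies in the
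stated range, and it is a continuous function of $a_\omega(c)$ and the $c(\{j\})$ for $j\ne\omega$, non-increasing in the former and
non-decreasing in the latter. By Lemma~\ref{lem:mass}, $s_\beta$ is continuous and truth-directed.

Identify a probability $q$ with the vector of its masses $q_j$, and apply the bar to vectors coordinatewise. For
$x\in[\beta/n,\infty)^\Omega$, let
$$
    T(x)(\omega) = \sum_j x_j - 1 - \ln x_\omega.
$$
Minimizing one coordinate at a time shows that $E_q T(x)=\sum_j(x_j-q_j\ln x_j)-1$ is least at $x=\overline q$. Since
$1-q_\omega\le\sum_{j\ne\omega}\overline{q_j}\le 1+\beta\le 2$, we have $s_\beta(q)=T(\overline q)$. For any credence $c$, write
$a_j=a_j(c)$. Lemma~\ref{lem:mass} gives $c(\{j\})\ge a_j$ and $\sum_j\overline{a_j}\le 2$, and so $s_\beta(c)\ge T(\overline a)$
everywhere. Hence
$$
    E_q s_\beta(c) \ge E_q T(\overline a) \ge E_q T(\overline q) = E_q s_\beta(q),
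$$
which is propriety.

Finally, suppose $d(c)\ge\delta$ and $\beta\le 2\delta\le 1$. By \eqref{eq:mass}, $z=\sum_j\overline{a_j}$ satisfies
$0<z\le 1-2\delta+\beta\le 1$. The probability $p=\overline a/z$ then has all its masses at least $\beta/n$, so
$$
    s_\beta(p)(\omega) = T(p)(\omega) = -\ln\overline{a_\omega}+\ln z.
$$
On the other hand, the first term of the maximum in the definition of $s_\beta$ gives
$s_\beta(c)(\omega)\ge\overline{a_\omega}-a_\omega-\ln\overline{a_\omega}\ge-\ln\overline{a_\omega}$. Therefore
$G_{s_\beta}(c)\ge-\ln z\ge-\ln(1-2\delta+\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edge}]
Let $p_x=xv_u+(1-x)v_w$. If $x\ge y$, then $p_x\preceq_u p_y$, so $f$ is non-increasing. Let $c$ be the test credence that agrees with
$p_x$ except that $c(\{u\})=x-\eta$. Then $c\preceq_w p_x$ and $c\preceq_u p_{x-\eta}$. By Lemma~\ref{lem:dual} and
truth-directedness,
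\[
    m_s(\delta) \le D_s(p_x,c) \le x\bigl(f(x-\eta)-f(x)\bigr). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $k_0=n-1$ and $k_{i+1}=\lfloor(1-r)k_i\rfloor$, and let $N$ be the last index with $k_N\ge 1$. We have
$k_{i+1}+1/r\ge(1-r)(k_i+1/r)$. As $k_{N+1}=0$ and $k_0+1/r\ge n$, it follows that $1/r\ge(1-r)^{N+1}n$, that is,
\begin{equation}\label{eq:steps}
    N+1 \ge \frac{\ln(rn)}{-\ln(1-r)}.
\end{equation}

Write $H(q)=E_q s(q)$ and fix a world $w$. For non-empty $S\subseteq\Omega\backslash\{w\}$, let $q_S$ put mass $1-t$ on $w$ and spread
mass $t$ evenly over $S$. Suppose $|S|=k_i$ with $i<N$, and let $S'\subseteq S$ have $k_{i+1}$ elements. The event $A=S'\cup\{w\}$ has
$q_S(A)\le 1-tr=1-\eta$. Raising the value of $q_S$ at $A$ by $\eta$ gives a test credence $c$ with $c\preceq_\omega q_S$ for all
$\omega\in A$. Since $q_{S'}$ is concentrated on $A$, Lemma~\ref{lem:dual} and truth-directedness give
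$$
    \gamma \le D_s(q_{S'},c) \le E_{q_{S'}} s(q_S) - H(q_{S'}).
$$
The average of $q_{S'}$ over all such $S'$ is $q_S$. So for at least one of them, $H(q_{S'})\le H(q_S)-\gamma$.

Starting from $S_0=\Omega\backslash\{w\}$ and taking $N$ such steps, we reach a non-empty $S$ with $H(q_S)\le H(q_{S_0})-N\gamma$. By
propriety, $H(q_S)$ is at least the average of $H(q_{\{u\}})$ over $u\in S$. Hence for some $u\ne w$,
$$
    H(q_{\{u\}}) + N\gamma \le H(q_{S_0}).
$$
With $f$ as in Lemma~\ref{lem:edge}, propriety also gives
\begin{align*}
    H(q_{S_0}) &\le E_{q_{S_0}} s(v_w) \le (1-t)s(v_w)(w)+tR,\\
    H(q_{\{u\}}) &\ge (1-t)s(v_w)(w)+tf(t).
\end{align*}
Therefore $R\ge N\gamma/t+f(t)$. Now $f\ge 0$, and with $J=\lfloor(1-t)/\eta\rfloor$ Lemma~\ref{lem:edge} yields
$$
    f(t) \ge \sum_{j=1}^J\frac{\gamma}{t+j\eta} \ge \frac{\gamma}{\eta}\int_{t+\eta}^{t+(J+1)\eta}\frac{dx}{x}
    \ge \frac{\gamma}{\eta}\ln\frac{1}{t+\eta}.
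$$
Together with \eqref{eq:steps}, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:margin}]
Note that $L=\ln(n/\eta)+\ln 2>\ln 4>1$ and $\lambda\ge\eta$.

For (a), we may assume that $\gamma=m_s(\delta)$ is positive, and must show that $\lambda/\gamma\ge L-2\ln L-\lambda-4$. If
$\eta L\ge 1$, Lemma~\ref{lem:chain} with $t=1$ gives
$$
    \lambda/\gamma \ge \ln(\eta n)-\lambda = L-\ln 2+2\ln\eta-\lambda \ge L-\ln 2-2\ln L-\lambda.
$$
If $\eta L<1$, take $t=\eta L$, so that $r=1/L$. Since $1/L\le-\ln(1-1/L)\le 1/(L-1)$, the number $\theta=1/(-L\ln(1-1/L))$ lies in
$[1-1/L,1]$. Using $\ln n\le L$ and $\ln(L+1)\le\ln L+1/L$, we get from Lemma~\ref{lem:chain} that
\begin{align*}
    \frac{\lambda}{\gamma} \ge \frac{\eta}{\gamma}
    &\ge \theta\ln\frac{n}{L}-\frac1L+\ln\frac{1}{\eta(L+1)}\\
    &\ge (\ln n-1-\ln L)-\frac1L+\Bigl(\ln\frac1\eta-\ln L-\frac1L\Bigr)\\
    &= L-2\ln L-\Bigl(1+\ln 2+\frac2L\Bigr) \ge L-2\ln L-4.
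\end{align*}

For (b), let $\beta=\eta(1-\eta)/L$. The rule $s_\beta+\frac12\Br$ is well-behaved by Lemma~\ref{lem:rule}, and its scores are at most
$$
    \ln(n/\beta)+5/2 = L-\ln 2+\lambda+\ln L+5/2 \le L+\ln L+\lambda+2.
$$
As $D_s$ is linear in $s$ and $D_{\Br}\ge 0$, Lemma~\ref{lem:dual} shows that its margin at $\delta$ is at least that of $s_\beta$,
and so at least
$$
    -\ln(1-\eta+\beta) = \lambda-\ln(1+\eta/L) \ge \lambda(1-1/L).
$$
Dividing the rule by $L+\ln L+\lambda+2$ gives (b).

For (c), suppose $0<\gamma<m_s(\delta)$. Define $k_i$ and $N$ as in the proof of Lemma~\ref{lem:chain}, with $r=\eta$. Fix $w$ and let
$p_0=v_w$ and $S_0=\Omega\backslash\{w\}$. Suppose that for some $i\le N$ we have a probability $p_i$ and a set $S_i$ of $k_i$ worlds
with $p_i(S_i)\le 1-\eta$. Raise the value of $p_i$ at $S_i$ by $\eta$. Some probability $p_{i+1}$ beats the resulting test credence by
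at least $\gamma$ everywhere, and so by truth-directedness $s(p_{i+1})\le s(p_i)-\gamma$ on $S_i$. Let $S_{i+1}$ consist of $k_{i+1}$
worlds of $S_i$ of least $p_{i+1}$-mass. Then $p_{i+1}(S_{i+1})\le k_{i+1}/k_i\le 1-\eta$, so we can continue. At a world of $S_N$ the
score falls by at least $\gamma$ on each of $N+1$ steps. Hence $(N+1)\gamma\le 1$, and \eqref{eq:steps} gives
$\gamma\le\lambda/\ln(\eta n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:additive}]
We have $D_{\Br}(q,c)=2^{-n}\sum_A(c(A)-q(A))^2\ge 2^{-n}d(c)^2$, so the claim about $\Br$ follows from Lemma~\ref{lem:dual}.

Let $s$ be additive and proper with scores in $[0,1]$. Put $\gamma=m_s(\delta)$, $K=\lfloor 1/\eta\rfloor\ge 1/(4\delta)$ and
$\psi_A(x)=s_A(x,0)-s_A(x,1)$. Fix distinct worlds $u$ and $w$, and let $A$ be one of the $2^{n-1}$ events containing exactly one of
them. If $x,y\in[0,1]$ and $|x-y|=1/K$, take a probability $q$ with $q(A)=x$ and change its value at $A$ to $y$. This gives a test
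credence, so by Lemma~\ref{lem:dual},
$$
    \gamma \le x\bigl(s_A(y,1)-s_A(x,1)\bigr)+(1-x)\bigl(s_A(y,0)-s_A(x,0)\bigr).
$$
Adding the same inequality with $x$ and $y$ interchanged, we get $2\gamma\le(y-x)(\psi_A(y)-\psi_A(x))$. Summing over consecutive
multiples of $1/K$ gives $\psi_A(1)-\psi_A(0)\ge 2\gamma K^2$. But the sum of $\psi_A(1)-\psi_A(0)$ over our $2^{n-1}$ events is
$$
    s(v_w)(u)-s(v_u)(u)+s(v_u)(w)-s(v_w)(w) \le 2.
$$
Hence $\gamma\le 2^{1-n}/K^2\le 32\,\delta^2 2^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:scales}]
Let $g_k=g^*(2^{-k})$ for $k\ge 2$. Since $g^*$ is non-decreasing, the sequence $(g_k)$ is non-increasing and
\begin{equation}\label{eq:dyadic}
    (\ln 2)\sum_{k\ge 3} g_k \le \int_0^{1/4} g^*(x)\,\frac{dx}{x} \le (\ln 2)\sum_{k\ge 2} g_k.
\end{equation}

For (a), let $f$ be as in Lemma~\ref{lem:edge} for any two distinct worlds. Fix $k\ge 2$, and let $y=2^{1-k}$ and
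$0<\delta\le 2^{-k}$. Then $\eta\le y\le 1/2$ and $J=\lfloor y/\eta\rfloor\ge y/(2\eta)$, so
$$
    f(y)-f(2y) \ge \sum_{j=1}^J\frac{g(\delta)}{y+j\eta} \ge \frac{Jg(\delta)}{2y} \ge \frac{g(\delta)}{8\delta}.
$$
Taking the supremum over $\delta$ and summing over $k$, we get $\sum_{k\ge 2}g_k\le 8R$. In particular $g_2\le 8R$. Next, for any
$\delta\le 1/4$, Lemma~\ref{lem:chain} with $t=4\delta$ and $\gamma=g(\delta)$ gives $(g(\delta)/\delta)(\log_2 n-2)\le 4R$. Hence
$g_2\log_2 n\le 4R+2g_2\le 20R$. By \eqref{eq:dyadic}, $I_n(g)\le 28R\ln 2\le 20R$.

For (b), we have $0<g_2<\infty$ and $\sum_k g_k<\infty$. Let
$$
    s' = \sum_{j\ge 2}(g_j-g_{j+1})\,s_{2^{-j-1}}.
$$
By Lemma~\ref{lem:rule} and \eqref{eq:dyadic}, the suprema of the terms add up to at most
\begin{align*}
    \sum_{j\ge 2}(g_j-g_{j+1})\bigl(\ln n+(j+1)\ln 2+2\bigr)
    &= g_2(\ln n+3\ln 2+2)+(\ln 2)\sum_{j\ge 3}g_j\\
    &< 7I_n(g),
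\end{align*}
where we used $3\ln 2+2<6\ln n$. So the series converges uniformly, and $s'$ is continuous, proper and truth-directed. For small
$\e>0$, the rule $s=s'+\e\Br$ is well-behaved and has scores in $[0,7I_n(g)]$.

Suppose $2^{-k-1}<\delta\le 2^{-k}$ with $k\ge 2$, and $d(c)\ge\delta$. For $\beta=2^{-j-1}$ with $j\ge k$, Lemmas~\ref{lem:dual}
and~\ref{lem:rule} give $D_{s_\beta}(q,c)\ge-\ln(1-2\delta+\beta)\ge\delta$ for all $q\in\scr P$. The remaining summands of $s$ are
proper, so
$$
    D_s(q,c) \ge \delta\sum_{j\ge k}(g_j-g_{j+1}) = \delta g_k \ge g(\delta).
$$
By Lemma~\ref{lem:dual}, $G_s(c)\ge g(\delta)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BaoTakatsu}
H. Bao and A. Takatsu. 2025. ``Proper Losses Regret at Least $1/2$-Order'', \textit{Journal of Machine Learning Research} 26.
arXiv:2407.10417.

\bibitem{DeBonaFinger}
G. De Bona and M. Finger. 2015. ``Measuring Inconsistency in Probabilistic Logic: Rationality Postulates and Dutch Book
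Interpretation'', \textit{Artificial Intelligence} 227:140--164.

\bibitem{DeBonaStaffel}
G. De Bona and J. Staffel. 2017. ``Graded Incoherence for Accuracy-Firsters'', \textit{Philosophy of Science} 84:189--213.

\bibitem{GrunwaldDawid}
P. D. Gr\"unwald and A. P. Dawid. 2004. ``Game Theory, Maximum Entropy, Minimum Discrepancy and Robust Bayesian Decision Theory'',
\textit{Annals of Statistics} 32:1367--1433.

\bibitem{HerbsterWarmuth}
M. Herbster and M. K. Warmuth. 2001. ``Tracking the Best Linear Predictor'', \textit{Journal of Machine Learning Research}
1:281--309.

\bibitem{Joyce}
J. M. Joyce. 2009. ``Accuracy and Coherence: Prospects for an Alethic Epistemology of Partial Belief'', in F. Huber and
C. Schmidt-Petri (eds.), \textit{Degrees of Belief}, Springer, 263--297.

\bibitem{Littlestone}
N. Littlestone. 1988. ``Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm'',
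\textit{Machine Learning} 2:285--318.

\bibitem{Nielsen}
M. Nielsen. 2022. ``On the Best Accuracy Arguments for Probabilism'', \textit{Philosophy of Science} 89:621--630.

\bibitem{Pettigrew}
R. Pettigrew. 2022. ``Accuracy-First Epistemology Without Additivity'', \textit{Philosophy of Science} 89:128--151.

\bibitem{Predd}
J. B. Predd, R. Seiringer, E. H. Lieb, D. N. Osherson, H. V. Poor, and S. R. Kulkarni. 2009. ``Probabilistic Coherence and Proper
Scoring Rules'', \textit{IEEE Transactions on Information Theory} 55:4786--4792.

\bibitem{Pruss21}
A. R. Pruss. 2021. ``Proper Scoring Rules and Domination'', arXiv:2102.02260.

\bibitem{Pruss24}
A. R. Pruss. 2024. ``Necessary and Sufficient Conditions for Domination Results for Proper Scoring Rules'', \textit{Review of
Symbolic Logic} 17. arXiv:2103.00085.
\end{thebibliography}
\end{document}
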